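# Ranking Policies Under Loss Aversion and Inequality Aversion When Income Shocks Accumulate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing criteria for ranking joint distributions of gains and incomes under loss and inequality aversion restrict cross derivatives of the value function up to the fourth order. We rank policies at long horizons without these restrictions. After a policy with bounded outcomes, incomes follow a random walk driven by two independent shocks with smooth densities and exponential or heavier tails. One shock is felt as a gain or loss, and the other is absorbed into the reference point. We prove that all monotone, inequality-averse planners with finite welfare come, uniformly, to behave like mixtures of an explicit two-parameter family of indices. Association aversion, cross-prudence and cross-temperance thus emerge without being assumed, and the indices give the exact limiting margin by which one policy dominates another. We determine the family for loss-averse planners when the felt shock is symmetric and unimodal, when it is log-concave and nondegenerately skewed, and when gains and losses fade. If they do not fade, a progressive reform with gains $X$ eventually dominates the status quo when $\mathbb Ee^{-\alpha X}<1$ and never does when $\mathbb Ee^{-\alpha X}>1$, where $\alpha>0$ is the lower tail exponent of the felt shock.

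**JEL class:** D63, D81, D91, C14

## 1 Introduction

A reform is usually judged on the incomes, gains and losses recorded soon after it takes effect. People then live with it while their incomes keep moving for other reasons. This paper asks when one policy is better than another at a distant date for every planner who dislikes losses and inequality.

Firpo et al. (2020) give a dominance criterion for loss-averse planners who consider only gains and losses. Kobus, Kurek and Parker (2025), henceforth KKP, let the value function $v(x,z)$ depend on both the gain $x$ and final income $z$. Their main criterion, LIASD, covers loss-averse and inequality-averse planners who also satisfy the sign conditions of Atkinson and Bourguignon (1982) on cross derivatives of orders two, three and four. These conditions are association aversion, cross-prudence and cross-temperance (Eeckhoudt, Rey and Schlesinger, 2007).

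Two difficulties remain. The extra conditions follow from neither aversion, and KKP offer a second criterion with their signs reversed. Also, a reform that creates losers never dominates the status quo, so the criteria cannot endorse a redistribution. KKP list the persistence of losses and the construction of social value indices as open problems. We show that solving the first, for random-walk incomes, produces the indices and removes both difficulties in the long run.

In our model each period brings a surprise, which changes income and is felt as a gain or loss, and an independent anticipated change, which moves income and the reference point together. Both have smooth densities with exponential or heavier tails, as Guvenen et al. (2021) find for changes in log earnings.

Theorem 3.1 shows that the evaluations of all monotone, inequality-averse planners approach mixtures of explicit indices as the horizon grows. The convergence is uniform over planners, and the indices depend on the shocks only through tail exponents. Every index has the cross-derivative signs of LIASD, although no such signs are assumed.

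The main result, Theorem 4.1, adds loss aversion in a weak form. For symmetric unimodal surprises, long-run dominance is decided, apart from ties, by the two means and by
$$-\mathbb Ee^{-aX-bZ}\quad\text{and}\quad\mathbb E\sinh(aX),$$
with $(a,b)$ in an explicit bounded set. The answer is the same with or without KKP's extra conditions. Theorem 4.2 treats skewed log-concave surprises under a nondegeneracy condition, and Theorem 4.3 treats gains and losses that fade.

The closest work is on background risk. Pomatto, Strack and Tamuz (2020) show that a higher mean becomes first-order dominance after adding noise tailored to the two gambles; see also Tarsney (2018). Mu et al. (2024b), Fritz (2024) and Whitmeyer (2026) use exponential moments to characterize when *some* bounded noise produces first-order dominance. Mu et al. (2024a) consider a given background density $f$ and one attribute. They show that accepting $X$ is dominant if $\mathbb Ee^{-aX}\le1$ for $a=\sup f'/f$, and that sufficiently heavy noise ranks two gambles by their means. We take the shock process as given and find the exact limit for any two bounded bivariate policies. Our classes of planners restrict the two attributes differently and, because of loss aversion, are not translation invariant.

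Caballé and Pomansky (1996) and Tsetlin and Winkler (2009) obtain mixtures of exponential utilities by signing derivatives of all orders. Here the mixtures arise from the passage of time. Our starting lemma develops Stam's (1959) identity for the score of a sum.

Section 2 sets up the model, and Sections 3 and 4 state the characterizations. Section 5 gives a test and Section 6 applies the results to progressive reforms. Proofs follow the conclusions.

## 2 Dominance at a horizon

A policy generates a bounded random vector $Y=(X,Z)$ of gains and incomes. As in KKP's application, both may be read in logarithms. In period $t$, a surprise $\xi_t$ is added to both coordinates and an anticipated change $\zeta_t$ is added to income only. The outcome at horizon $n$ is $Y+S_n$, where
$$S_n=\sum_{t=1}^n(\xi_t,\ \xi_t+\zeta_t).$$
Two assumptions are maintained throughout.

**A1.** The sequences $(\xi_t)$ and $(\zeta_t)$ are i.i.d. with finite means. They are independent of each other and of $Y$, and their laws do not depend on the policy.

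**A2.** Their densities $f$ and $g$ are positive and differentiable. The functions $f'/f$ and $g'/g$ are Lipschitz and have finite limits at $\pm\infty$.

The relevant tail exponents, all in $[0,\infty)$, are
$$\alpha=\lim_{s\to-\infty}\frac{f'(s)}{f(s)},\qquad \bar\alpha=-\lim_{s\to\infty}\frac{f'(s)}{f(s)},\qquad \beta=\lim_{s\to-\infty}\frac{g'(s)}{g(s)}.$$
Logistic and hyperbolic shocks qualify. So do Student shocks with a finite mean, whose exponents are zero. Normal shocks do not.

**Definition 2.1 (Value functions).**

- $\mathcal U$ is the class of continuous $v:\mathbb R^2\to\mathbb R$ that are non-decreasing in each argument and concave in $z$.
- $\mathcal V$ consists of those $v\in\mathcal U$ that are loss averse, meaning that
$$v(x,z)+v(-x,z)\le2v(0,z)\quad\text{for all }x,z.\tag{1}$$
- $\mathcal V^*$ consists of the smooth $v\in\mathcal U$ with $v_x(-x,z)\ge v_x(x,z)$ for $x>0$, and with $v_{xz}\le0$, $v_{xxz}\ge0$, $v_{xzz}\ge0$ and $v_{xxzz}\le0$.

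Thus $\mathcal V^*\subset\mathcal V\subset\mathcal U$. Condition (1) is Kahneman and Tversky's (1979) aversion to symmetric bets. It allows kinks, S-shapes and arbitrarily large loss aversion coefficients.

The class $\mathcal V^*$ is the LIASD class of KKP's Definition 4.1, without their sign normalization. That normalization forces $v(0,z)=0$ and would exclude the nontrivial additive functions of their Corollary 2.1.

Call $v$ *admissible* at horizon $n$ if $\mathbb E|v(S_n)|<\infty$. Its *indirect value function* is
$$V_n(y)=\mathbb Ev(y+S_n),$$
which is finite everywhere by A2. Social value at horizon $n$ is $\mathbb EV_n(Y)$.

**Definition 2.2 (Dominance and margin).** For a class $\mathcal C$, let
$$c_n(\mathcal C)=\sup\big\{c:\ \mathbb EV_n(Y_A)\ge\mathbb EV_n\big(Y_B+(c,c)\big)\text{ for all admissible }v\in\mathcal C\big\}.$$
Policy $A$ *dominates* $B$ at horizon $n$ for $\mathcal C$ if $c_n(\mathcal C)\ge0$.

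The margin is the largest uniform bonus that can be added to $B$ while all planners still weakly prefer $A$. With $S_0=0$, the margin $c_0$ involves only the immediate outcomes.

**Definition 2.3 (Indices).** Let
$$I_{a,b}(x,z)=\frac{1-e^{-ax-bz}}{a+b},\qquad J_a(x,z)=\frac{e^{ax}-1}{a},\qquad H_a(x,z)=\frac{\sinh(ax)}{a}.$$
Writing $x$ and $z$ for the coordinate functions, define
$$\mathcal I=\{x,z\}\cup\{I_{a,b}:a,b\ge0,\ 0<a+b\le\alpha,\ b\le\beta\},$$
$$\mathcal J=\{J_a:0<a\le\bar\alpha\},\qquad\mathcal H=\{H_a:0<a\le\alpha\}.$$
An *index family* is a relatively closed subset of $\mathcal I\cup\mathcal J\cup\mathcal H$ that contains $x$ and $z$.

Convergence of functions always means uniform convergence on compact sets. With incomes in logarithms, $I_{0,b}$ is Atkinson's (1970) utility with inequality aversion $1+b$. The parameter $a$ in $I_{a,b}$ adds weight on those who have lost.

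For non-constant $v$, we normalize $V_n$ by a positive affine transformation so that $V_n(0)=0$ and $\partial_xV_n(0)+\partial_zV_n(0)=1$. The appendix shows that this is possible.

**Definition 2.4 (Reduction).** A class $\mathcal C\subset\mathcal U$ *reduces to* an index family $\mathcal K$ if both of the following hold.

- (R1) Along any sequence of horizons tending to infinity, and for any non-constant admissible $v_n\in\mathcal C$, the normalized indirect value functions have a subsequence converging to a probability mixture of members of $\mathcal K$.
- (R2) Each member of $\mathcal K$ is the limit of such normalized functions along the full sequence $n=1,2,\dots$.

The planner in (R1) may change with the horizon. This uniformity gives a single date after which all planners agree.

**Proposition 2.1.** *If $\mathcal C$ reduces to $\mathcal K$, then for any two policies*
$$\lim_{n\to\infty}c_n(\mathcal C)=c_0(\mathcal K).$$
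*If every index in $\mathcal K$ strictly prefers $A$, then $A$ dominates $B$ for $\mathcal C$ at all sufficiently large horizons. If some index strictly prefers $B$, dominance fails at all sufficiently large horizons.*

## 3 Inequality aversion in the long run

**Theorem 3.1.** *Under A1 and A2, $\mathcal U$ reduces to $\mathcal I\cup\mathcal J$.*

Every limiting planner therefore satisfies
$$V_{xz}\le0,\qquad V_{xxz}\ge0,\qquad V_{xzz}\ge0,\qquad V_{xxzz}\le0,$$
whatever the cross derivatives of the original value functions.

To see why, note that accumulated shocks turn marginal values into mixtures of exponentials $e^{px+qz}$. Inequality aversion excludes $q>0$. Monotonicity excludes $p$ and $q$ of opposite signs. Any term involving both attributes then has $p,q<0$, which fixes all its cross derivatives.

If $\alpha=\bar\alpha=0$, only $x$ and $z$ remain. A higher mean gain and a higher mean income then suffice for eventual dominance.

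The anticipated shocks may be as small as we like, since the family does not depend on them once $\beta\ge\alpha$. They cannot be dropped altogether. For $0<a<\alpha$, the function $-e^{-a\min(x,z)}$ belongs to $\mathcal V$ and is association loving, and surprises alone only multiply it by a constant.

## 4 Loss and inequality aversion in the long run

The indices $J_a$ favor large gains and violate (1). Loss aversion can remove them, but how far it does so depends on the balance between good and bad surprises.

**Theorem 4.1.** *Assume A1 and A2, and let $f$ be symmetric about zero and unimodal. Then $\mathcal V$ and $\mathcal V^*$ both reduce to $\mathcal I\cup\mathcal H$. In particular,*
$$\lim_n c_n(\mathcal V)=\lim_n c_n(\mathcal V^*)=c_0(\mathcal I\cup\mathcal H).$$

Explicitly, all admissible loss- and inequality-averse planners weakly prefer $A$ from some common date onward if
$$\mathbb EX_A>\mathbb EX_B,\qquad \mathbb EZ_A>\mathbb EZ_B,$$
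$$\mathbb Ee^{-aX_A-bZ_A}<\mathbb Ee^{-aX_B-bZ_B}\qquad(a,b\ge0,\ 0<a+b\le\alpha,\ b\le\beta),$$
$$\mathbb E\sinh(aX_A)>\mathbb E\sinh(aX_B)\qquad(0<a\le\alpha).$$
If one of these inequalities is strictly reversed, even the planners in $\mathcal V^*$ fail to agree on $A$ at large horizons.

The theorem gives LIASD a foundation. Since $\mathcal I\cup\mathcal H\subset\mathcal V^*$, a policy that dominates for $\mathcal V^*$ today with a positive margin eventually dominates for all of $\mathcal V$. A preference for association, by contrast, leaves no trace.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, the class of supermodular members of $\mathcal V$ reduces to the family of additively separable members of $\mathcal I\cup\mathcal H$.*

Next we allow skewness and drift. Let
$$\ell(t)=\sup_a\{at-\log\mathbb Ee^{a\xi_1}\}$$
be the exponential rate at which an average surprise of $t$ becomes improbable, and let
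$$T=\{t:\ t\le0\ \text{ or }\ \ell(t)\le\ell(-t)\}.$$

**Theorem 4.2.** *Assume A1 and A2. Suppose that $f$ is log-concave, that $\alpha\ne\bar\alpha$, and that $\ell(t)-\ell(-t)$ changes sign at each of its positive zeros. Then $\mathcal V$ and $\mathcal V^*$ both reduce to*
$$\mathcal I\cup\big\{J_a:\ a>0,\ a\in\overline{\ell'(T)}\big\}.$$

A planner behaves like $J_a$ by attending to people whose average surprise $t$ satisfies $\ell'(t)=a$. If $t>0$, loss aversion obliges the planner to attend also to those with average surprise $-t$. The index disappears when the second group is exponentially larger. In particular, if surprises have mean zero and $\ell(t)>\ell(-t)$ for all $t>0$, only the concave family $\mathcal I$ remains.

Finally, suppose that people adapt. Each period the existing gain is multiplied by $\rho\in(0,1)$ before the new surprise is added, while income evolves as before. Then
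$$V_n(x,z)=\mathbb Ev\big((\rho^nx,z)+S_n\big),\qquad S_n=\sum_{t=1}^n(\rho^{n-t}\xi_t,\ \xi_t+\zeta_t),\tag{2}$$
and the definitions of Section 2 apply with this $V_n$ and $S_n$.

**Theorem 4.3.** *Under A1, A2 and (2), each of $\mathcal U$, $\mathcal V$ and $\mathcal V^*$ reduces to*
$$\{x,z\}\cup\{I_{0,b}:0<b\le\min(\alpha,\beta)\}.$$

With geometric adaptation, however slow, a policy's gains and losses matter in the limit only through their mean.

## 5 Statistical inference

A test whose null hypothesis is dominance can refute a ranking but cannot establish one. Reversing the null is generally fruitless for continuous distributions, because distribution functions meet in the tails (Davidson and Duclos, 2013). Index families avoid this obstacle.

Fix an index family $\mathcal K$. Suppose we have independent i.i.d. samples of $Y_A$ and $Y_B$, of sizes $N_A$ and $N_B$, and that both vectors lie in a known rectangle. For $\iota\in\mathcal K$, let $D_\iota$ be its oscillation on the rectangle and $\hat\Delta_\iota$ its sample mean under $A$ minus that under $B$. The null hypothesis is that some index weakly prefers $B$. Reject it when
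$$\hat\Delta_\iota>D_\iota\sqrt{\tfrac12\big(N_A^{-1}+N_B^{-1}\big)\log(1/\eta)}\quad\text{for every }\iota\in\mathcal K.$$

**Proposition 5.1.** *The test has level $\eta$ at all sample sizes. If the null is false, its power tends to one as $N_A,N_B\to\infty$.*

This is an intersection–union test in the sense of Berger (1982), so it needs no correction for multiplicity. Running it on $\mathcal I\cup\mathcal J$ requires only upper bounds on the tail exponents. Rejection then supports eventual dominance for all of $\mathcal U$, under any shocks that satisfy A1, A2 and those bounds.

## 6 Illustration: progressive reform

Return to the model without adaptation. Let $B$ be the status quo, so that $Y_B=(0,R)$ with $R$ bounded. A *progressive reform* $A$ has $Y_A=(X,R+X)$, where $X$ is a bounded non-increasing function of $R$. If the reform creates losers, the planner $v=\min(x,0)$ opposes it at horizon zero.

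**Corollary 6.1.** *Assume A1 and A2. For a progressive reform and any class $\mathcal V^*\subset\mathcal C\subset\mathcal U$, we have $c_n(\mathcal C)\le c^*$ for all $n$ and $c_n(\mathcal C)\to c^*$, where*
$$c^*=-\frac1\alpha\log\mathbb Ee^{-\alpha X}\quad\text{if }\alpha>0,\qquad c^*=\mathbb EX\quad\text{if }\alpha=0.$$

No symmetry is needed. The condition $c^*>0$ is the strict form of the inequality in Mu et al. (2024a), with the tail exponent in place of $\sup f'/f$. Here it governs planners who also care about who receives each gain.

Let income in dollars be $w=e^R$, non-constant with mean $\bar w$. Concavity in $z$ now means inequality aversion that is at least logarithmic. A flat tax at rate $\tau$, returned in equal lump sums, gives $X=\log(1-\tau+\tau\bar w/w)$. For $\alpha>0$ put
$$\Psi(\tau)=\mathbb E(1-\tau+\tau\bar w/w)^{-\alpha}.$$
This function is strictly convex, with $\Psi(0)=1$, $\Psi'(0)<0$ and $\Psi(1)=\mathbb E(w/\bar w)^\alpha$. Jensen's inequality gives two cases.

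- If $\alpha\le1$, every rate in $(0,1)$ eventually dominates the status quo.
- If $\alpha>1$, there is a threshold $\tau^*\in(0,1)$. Positive rates below it eventually dominate, and rates above it never do.

If $|w/\bar w-1|\le\delta$, Taylor's formula gives
$$\Psi(\tau)-1=\alpha\tau\operatorname{Var}(w/\bar w)\Big[\tfrac12(1+\alpha)\tau-1+O(\delta)\Big].$$
Hence $\tau^*\to2/(1+\alpha)$ as $\delta\to0$.

For example, let half the population earn three times as much as the other half, and let $\alpha=2$. Then $\tau^*\approx0.65$. A 60% flat tax takes a fifth of the income of the richer half. Yet from some date onward, no admissible planner in $\mathcal V$ prefers the distribution that the status quo would have produced.

## 7 Conclusions

Under A1 and A2, the long-run ranking of policies by inequality-averse planners is governed by a small explicit family of indices, whose range is set by the tails of income risk. In the three cases of Section 4 we have found exactly what loss aversion adds. In each, imposing KKP's cross-derivative conditions leaves the limiting margin unchanged.

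The results compare distributions at a date, so they do not weigh early losses against later benefits. They give no rate of convergence and leave eventual dominance undecided when the limiting margin is zero. Normal shocks and mean-reverting incomes are not covered.

## Appendix

### Proof of main results

Write $f_n,g_n$ for the $n$-fold convolutions of $f,g$. Let $K$ bound $|f'/f|$ and $|g'/g|$, and let $L$ be a Lipschitz constant for both. Constants $C$ may change from line to line but do not depend on $n$ or on the planner.

**Lemma 1.** *Let $h$ be $f$ or $g$. There are probability measures $\pi_{n,s}$ on $[-K,K]$, measurable in $s$, such that*
$$h_n(s-y)=e^{\theta}h_n(s)\int e^{ky}\,\pi_{n,s}(dk),\qquad|\theta|\le\frac{Ly^2}{2n},\tag{3}$$
$$-h_n'(s-y)=h_n(s)\Big[\int ke^{ky}\,\pi_{n,s}(dk)+O(1/n)\Big].\tag{4}$$
*The error in (4) is uniform in $s$ and in bounded $y$. Moreover, $\log h_n$ is $K$-Lipschitz, and for $\delta>0$ and $t\ge0$,*
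$$\frac{f_n(s-t)}{f_n(s)}\le C_\delta e^{(\bar\alpha+\delta)t},\quad\frac{f_n(s+t)}{f_n(s)}\le C_\delta e^{(\alpha+\delta)t},\quad\frac{g_n(s+t)}{g_n(s)}\le C_\delta e^{(\beta+\delta)t}.\tag{5}$$

*Proof.* A density with Lipschitz logarithm is bounded, so $h_n$ is finite. Spread the shift equally over the shocks:
$$h_n(s-y)=\int\prod_{i=1}^nh(e_i-y/n)\,de_1\cdots de_{n-1},\qquad e_n=s-\sum_{i<n}e_i.$$
Put $\kappa=-h'/h$. Let $\pi_{n,s}$ be the law of $n^{-1}\sum_i\kappa(e_i)$ under the density $\prod_ih(e_i)/h_n(s)$. Since
$$\big|\log h(e-y/n)-\log h(e)-\kappa(e)y/n\big|\le Ly^2/(2n^2),$$
summing over the shocks gives (3).

We may differentiate under the integral in $y$, because $\kappa$ is bounded. This brings down the factor $n^{-1}\sum_i\kappa(e_i-y/n)$, which is within $L|y|/n$ of $n^{-1}\sum_i\kappa(e_i)$. That proves (4).

Placing the whole shift on one shock gives $h_n(s-y)/h_n(s)\le\sup_e h(e-y)/h(e)$. The remaining claims follow by integrating $\kappa$ and using its bound and its limits. ∎

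We also use Hardy's lemma. Let $\mu,\nu$ be atomless, locally finite signed measures with $\mu[0,t]\le\nu[0,t]$ for all $t\ge0$, and let $h\ge0$ be non-increasing on $(0,\infty)$. Then $\int_0^\infty h\,d\mu\le\int_0^\infty h\,d\nu$, provided both measures are nonnegative or both integrals converge absolutely. To see this, write $h$ as an integral of the indicators of its level sets.

**Proof of Proposition 2.1.** Every index is strictly increasing in the direction $(1,1)$. So if $c<c_0(\mathcal K)$, every index, and hence every mixture, strictly prefers $Y_A$ to $Y_B+(c,c)$. If $c_n(\mathcal C)<c$ infinitely often, choose at those horizons planners with the opposite strict preference. By (R1), some mixture weakly prefers $Y_B+(c,c)$, a contradiction.

If $c>c_0(\mathcal K)$, some index strictly prefers $Y_B+(c,c)$. By (R2), $c_n(\mathcal C)\le c$ for all large $n$. This proves the limit.

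The closure of $\mathcal K$ is compact and adds only convex combinations of $x$ and $z$. If all indices strictly prefer $A$, compactness gives $c_0(\mathcal K)>0$. If one strictly prefers $B$, then $c_0(\mathcal K)<0$. ∎

**Proof of Theorem 3.1.**

*Step 1: marginal values.* The density of $S_n$ is $\phi_n(s)=f_n(s_1)g_n(s_2-s_1)$, whose logarithm is Lipschitz. So $V_n(y)=\int v(s)\phi_n(s-y)\,ds$ is finite and continuous for admissible $v$.

By monotonicity, the distributional partial derivatives of $v$ are nonnegative measures $\mu_1,\mu_2$. Put
$$P_j(y)=\int\phi_n(s-y)\,\mu_j(ds).$$
For smooth, compactly supported $\varphi\ge0$, the theorems of Fubini and Tonelli give $-\int V_n\,\partial_j\varphi=\int\varphi P_j$. Hence $P_j$ is finite somewhere. Since $\log\phi_n$ is Lipschitz, it is finite and continuous everywhere.

Thus $V_n$ is continuously differentiable with gradient $(P_1,P_2)$. If $v$ is non-constant, $G_n=P_1+P_2$ is positive. Rescale $v$ and add a constant so that $G_n(0)=1$ and $V_n(0)=0$.

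*Step 2: passing to the limit.* Apply (3) to $f_n$ with shift $x$ and to $g_n$ with shift $z-x$, and integrate against $\mu_j$. This gives
$$P_j(x,z)=e^{\theta}\int e^{px+qz}\,m_{j,n}(dp,dq),\qquad|\theta|\le C(x^2+z^2)/n.$$
The measures $m_{j,n}$ are nonnegative, live on a fixed compact set, and sum to a probability measure.

Along a subsequence they converge weakly to $m_1,m_2$. Then $V_n\to V$ and $G_n\to G$, where, with $m=m_1+m_2$,
$$V_x=\int e^{px+qz}dm_1,\qquad V_z=\int e^{px+qz}dm_2,\qquad G=\int e^{px+qz}dm.$$
The three bounds in (5) apply to $G(t,t)$, $G(-t,-t)$ and $G(0,-t)$ respectively. Letting $t\to\infty$ and then $\delta\to0$ shows that $m$ is carried by
$$-\alpha\le p+q\le\bar\alpha,\qquad q\ge-\beta.\tag{6}$$

*Step 3: the shape of the limit.* Since $V$ is concave in $z$, the function $V_z(0,z)$ is bounded as $z\to\infty$. Therefore $m_2\{q>0\}=0$. The function $V$ is smooth, so equality of its mixed partial derivatives and uniqueness of Laplace transforms give
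$$q\,m_1=p\,m_2.\tag{7}$$
This identity has three consequences.

- On $\{q>0\}$, it forces $m_1=0$.
- On $\{q<0<p\}$, its two sides have opposite signs, so $m=0$.
- Everywhere, $(p+q)m_1=p\,m$ and $(p+q)m_2=q\,m$.

Thus $m$ is carried by $\{p\le0,\ q\le0\}\cup\{p>0,\ q=0\}$, and
$$V=m_1\{0\}\,x+m_2\{0\}\,z+\int_{(p,q)\ne0}\frac{e^{px+qz}-1}{p+q}\,dm,\tag{8}$$
because both sides have the same gradient and vanish at the origin. By (6), the integrand is $I_{-p,-q}\in\mathcal I$ or $J_p\in\mathcal J$. This proves (R1).

*Step 4: every index occurs.* The functions $x$ and $z$ are admissible. So is $J_a$ for $a<\bar\alpha$, and so is $I_{a,b}$ when $a+b<\alpha$ and either $b<\beta$ or $b=0$. Each of these equals its own normalized indirect value function at every horizon. For any other index, multiply its parameters by $n/(n+1)$ at horizon $n$. This proves (R2). ∎

The next lemma is the only place where (1) enters.

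**Lemma 2.** *Let $v\in\mathcal V$ be admissible at horizon $n$, and fix $r\in\mathbb R$. There are continuous non-decreasing functions $u$ on $\mathbb R$ and $\psi$ on $[0,\infty)$, both zero at zero, such that $\psi$ is concave and*
$$G_n(y,r+y)=\int f_n(s-y)\,du(s),\tag{9}$$
$$\psi(s)\le u(s),\qquad u(s)+u(-s)\le2\psi(s)\qquad(s\ge0).\tag{10}$$

*Proof.* Let $W=r+\sum_{t\le n}\zeta_t$, and set
$$u(s)=\mathbb E[v(s,W+s)-v(0,W)],\qquad\psi(s)=\mathbb E[v(0,W+s)-v(0,W)].$$
By Fubini's theorem, $v(s,W+s)$ is integrable for almost every $s$, and by monotonicity for every $s$. Monotonicity also gives $0\le\psi\le u$ on $[0,\infty)$, and dominated convergence gives continuity. Concavity of $\psi$ is inherited from $v$.

Up to a constant, $V_n(y,r+y)=\int u(s)f_n(s-y)\,ds$, so (9) follows as in Step 1. For $s\ge0$,
$$v(s,W+s)+v(-s,W-s)\le v(s,W+s)+v(-s,W+s)\le2v(0,W+s).$$
Taking expectations completes the proof. ∎

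**Proof of Theorem 4.1.** It suffices to prove (R2) for $\mathcal V^*$ and (R1) for $\mathcal V$. By symmetry, $\bar\alpha=\alpha$, and $H_a$ equals its normalized indirect value function for $a<\alpha$. Since $\mathcal I\cup\mathcal H\subset\mathcal V^*$, the argument of Step 4 gives (R2).

For (R1), take a limit (8) arising from planners in $\mathcal V$. Let $\nu$ be the restriction of $m$ to the axis $q=0$. We shall prove that
$$\nu(D)\le\nu(-D)\quad\text{for every Borel set }D\subset(0,\infty).\tag{11}$$
Since $J_a+I_{a,0}=2H_a$, this allows (8) to be rewritten as a mixture of members of $\mathcal I\cup\mathcal H$.

*Step 1: an almost decreasing test function.* Convolution preserves symmetric unimodality (Dharmadhikari and Joag-Dev, 1988, Chapter 1). So $f_n$ is even and non-increasing on $[0,\infty)$.

Fix a polynomial $Q$ that is positive on $[1,\cosh K]$, and put $\chi(k)=\sinh(k)Q(\cosh k)$. This is a finite sum $\sum_{j\ge1}d_j(e^{jk}-e^{-jk})$. Define the odd function
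$$\omega(s)=\sum_jd_j\big[f_n(s-j)-f_n(s+j)\big].$$
By (3) and (4), uniformly in $s$,
$$\frac{\omega}{f_n}=\int\chi\,d\pi_{n,s}+O(1/n),\qquad-\frac{\omega'}{f_n}=\int k\chi(k)\,d\pi_{n,s}+O(1/n).$$
On $[-K,K]$ we have $\chi(k)^2\le Ck\chi(k)$. Jensen's inequality then gives $(\omega/f_n)^2\le-C\omega'/f_n+C/n$. Hence, with $\varepsilon=\sqrt{C/n}$,
$$|\omega(s)|>\varepsilon f_n(s)\quad\Longrightarrow\quad\omega'(s)<0.\tag{12}$$

For $s\ge0$ put $\bar\omega(s)=\sup_{t\ge s}\omega(t)$. This function is non-increasing, and it is nonnegative because $\omega$ vanishes at infinity. We claim that
$$\omega(s)\ge-\varepsilon f_n(s),\qquad\bar\omega(s)\le\max\{\omega(s),\varepsilon f_n(s)\}.$$
If the first inequality failed, $\omega$ would attain its minimum over $[s,\infty)$ at a point $t$ with $\omega(t)<-\varepsilon f_n(t)$. If the second failed, it would attain its maximum at a point $t>s$ with $\omega(t)>\varepsilon f_n(t)$. Both contradict (12). Since $\omega(0)=0$, it follows that on $[0,\infty)$
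$$0\le\bar\omega-\omega\le2\varepsilon f_n,\qquad\omega\le\varepsilon f_n(0).\tag{13}$$

*Step 2: its integral is small.* We have
$$\int_0^t[f_n(s-j)-f_n(s+j)]\,ds=\int_{-j}^jf_n-\int_{t-j}^{t+j}f_n,$$
which is at most $2jf_n(0)$ in absolute value. Together with (13), this gives $\int_0^t\omega\le f_n(0)\min(\varepsilon t,C)$.

Averaging (3) at $s=0$ over $y$ and $-y$ gives $f_n(y)\ge e^{-Ly^2/(2n)}f_n(0)$. Hence $\int_0^tf_n\ge e^{-L/2}f_n(0)\min(t,\sqrt n)$. Using (13) again,
$$\int_0^t\bar\omega\le Cn^{-1/2}\int_0^tf_n\qquad(t\ge0).\tag{14}$$

*Step 3: applying loss aversion.* Fix $r$ and take $u,\psi$ from Lemma 2. Put $e(s)=u(s)+u(-s)$ and $\Gamma=G_n(0,r)=\int f_n\,du$. Since $\omega$ is odd and $\int_0^\infty f_n\,|de|\le\Gamma$,
$$\int_{\mathbb R}\omega\,du=\int_0^\infty\omega\,de\le\int_0^\infty\bar\omega\,de+2\varepsilon\Gamma.$$
Three applications of Hardy's lemma give
$$\int_0^\infty\bar\omega\,de\le2\int_0^\infty\bar\omega\,d\psi\le\frac{C}{\sqrt n}\int_0^\infty f_n\,d\psi\le\frac{C}{\sqrt n}\int_0^\infty f_n\,du.$$
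The first uses $e\le2\psi$. The second uses (14) and the non-increasing weight $\psi'$. The third uses $\psi\le u$. All the integrals converge absolutely, by the third inequality and $\bar\omega\le Cf_n$.

Therefore, by (9),
$$\sum_jd_j\big[G_n(j,r+j)-G_n(-j,r-j)\big]\le Cn^{-1/2}G_n(0,r).$$
In the limit, $\int\chi(p+q)e^{qr}\,dm\le0$. Now let $r\to\infty$. Since $m$ is carried by $q\le0$, we obtain
$$\int\sinh(p)\,Q(\cosh p)\,\nu(dp)\le0.$$
By Weierstrass's theorem, the functions $Q(\cosh p)$ approximate every nonnegative continuous function on $[0,K]$. This proves (11). ∎

**Proof of Corollary 4.1.** Supermodularity passes from $v$ to $V_n$ and to the limit. The cross derivative of $I_{a,b}$ is strictly negative when $ab>0$, and that of every other index is zero. So the limiting mixture puts no weight on $ab>0$. The separable indices are supermodular, and (R2) follows as before. ∎

**Proof of Theorem 4.2.**

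*Step 1: density ratios.* Log-concavity makes $-f'/f$ non-decreasing, with limits $-\alpha<0$ and $\bar\alpha>0$. So $\Lambda(a)=\log\mathbb Ee^{a\xi_1}$ is finite on $(-\alpha,\bar\alpha)$ and tends to infinity at both ends. Therefore $\ell'=(\Lambda')^{-1}$ is a continuous increasing bijection from $\mathbb R$ onto that interval.

Convolution preserves log-concavity (Dharmadhikari and Joag-Dev, 1988, Chapter 2). Hence $\ell_n(t)=-n^{-1}\log f_n(nt)$ is convex. By the one-shock bound in the proof of Lemma 1, its derivative lies in $[-\alpha,\bar\alpha]$.

Because $\ell$ is finite and continuous, Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3) gives
$$n^{-1}\log\mathbb P\Big(\Big|n^{-1}\sum_{i\le n}\xi_i-t\Big|\le\delta\Big)\to-\min_{[t-\delta,t+\delta]}\ell.$$
The left side is within $K\delta+o(1)$ of $-\ell_n(t)$, so $\ell_n\to\ell$ pointwise. By convexity, $\ell_n'\to\ell'$ pointwise. This convergence is uniform, since the derivatives are monotone and lie between the limits of the continuous function $\ell'$. Consequently
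$$\frac{f_n(s-y)}{f_n(s)}=(1+o(1))\,e^{\ell'(s/n)y},\tag{15}$$
uniformly in $s$ and in bounded $y$.

*Step 2: (R1) for $\mathcal V$.* Take a limit (8), and apply Lemma 2 with $r=0$, so that $f_n\,du$ is a probability measure. By (9) and (15), its image under $s\mapsto\ell'(s/n)$ converges weakly to the law of $p+q$ under $m$. To show that this law is carried by $\overline{\ell'(T)}$, it suffices to prove that
$$\int_{nD}f_n\,du\to0\quad\text{for every nonempty closed set }D\subset\mathbb R\setminus T.\tag{16}$$

Such a set has $\min D>0$. Also $(\ell(t)-\ell(-t))/t\to\bar\alpha-\alpha\ne0$ as $t\to\infty$. Hence $\ell(t)-\ell(-t)\ge3\gamma t$ on $D$ for some $\gamma>0$.

By uniform convergence of the derivatives, for large $n$ and all $s\in nD$ we have $f_n(-s)\ge e^{2\gamma s}f_n(s)$. Log-concavity gives $f_n\ge e^{\gamma s}f_n(s)$ on $[-s,0]$. Since $\log f_n$ is Lipschitz and $\int f_n\,du=1$,
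$$u(1)-u(-s-1)\le Ce^{-\gamma s}/f_n(s).$$
By (10) and the concavity of $\psi$,
$$u(s+1)\le-u(-s-1)+2(s+1)u(1)\le2(s+1)\big[u(1)-u(-s-1)\big].$$
Therefore $\int_s^{s+1}f_n\,du\le C(s+1)e^{-\gamma s}$ for $s\in nD$. Apply this to the first point of $nD$ in each interval $[j,j+1]$ that meets it, and sum over integers $j$. All these points are at least $n\min D$, so (16) follows.

*Step 3: (R2) for $\mathcal V^*$.* The members of $\mathcal I$ were obtained in the proof of Theorem 3.1. Let $\sigma$ be a smooth distribution function whose density is even and supported on $[-1,1]$. Define
$$v_n(x,z)=\begin{cases}\sigma(x-nt)&\text{if }t<0,\\ \sigma(x-nt)+\sigma(x+nt)&\text{if }t>0\text{ and }\ell(t)<\ell(-t).\end{cases}$$
These functions are bounded and belong to $\mathcal V^*$ for large $n$.

The first summand contributes $\int\sigma'(s)f_n(nt+s-x)\,ds$ to $\partial_xV_n$. The contribution of the second, when present, is exponentially smaller. By (15), the normalized derivative converges to $e^{\ell'(t)x}$. So the normalized function converges to $J_{\ell'(t)}$ whenever $\ell'(t)>0$.

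The sign-change assumption makes the values of $t$ used here dense in $T$. A diagonal argument gives every $J_a$ in the stated family. ∎

**Proof of Theorem 4.3.** Let $U=\sum_{t<n}\rho^{n-t}\xi_t$ and $U'=\sum_{t<n}\xi_t$. The vector $S_n$ in (2) has density
$$\phi_n(s)=\mathbb E\big[f(s_1-U)\,g_n(s_2-s_1+U-U')\big].$$
Its logarithm is Lipschitz, uniformly in $n$. As in Step 1 of the proof of Theorem 3.1, each partial derivative of $V_n$ is an integral of $\phi_n(s-(\rho^nx,z))$ against a nonnegative measure.

Replacing $\rho^nx$ by zero changes this integral by a factor $e^{O(\rho^n|x|)}$. Apply (3) to $g_n$ and pass to a subsequence. The normalized functions converge to a function $V$ with
$$V_x=\int e^{qz}dm_1,\qquad V_z=\int e^{qz}dm_2,$$
where $m_1+m_2$ is a compactly supported probability measure.

Since $V_z$ does not depend on $x$, $V_x$ is constant. On the support of $m_2$, concavity gives $q\le0$ and (5) gives $q\ge-\beta$. Shifting the first surprise gives, for $t\ge0$,
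$$\phi_n\big(s+(\rho^{n-1}t,t)\big)\le C_\delta e^{(\alpha+\delta)t}\phi_n(s).$$
As $\rho^{n-1}t\to0$, it follows that $V_z(0,-t)\le C_\delta e^{(\alpha+\delta)t}$, so $q\ge-\alpha$. This proves (R1) for $\mathcal U$.

The functions $x$, $z$ and $I_{0,b}$ with $b<\min(\alpha,\beta)$ are admissible members of $\mathcal V^*$. Each equals its normalized indirect value function. Approximating the endpoint as before gives (R2). ∎

**Proof of Proposition 5.1.** Under the null, fix $\iota$ with $\mathbb E\hat\Delta_\iota\le0$. Hoeffding's (1963) inequality gives
$$\mathbb P(\hat\Delta_\iota>t)\le\exp\Big(-\frac{2t^2}{D_\iota^2(N_A^{-1}+N_B^{-1})}\Big),$$
and the right side equals $\eta$ at the stated threshold.

If the null is false, the compactness argument in the proof of Proposition 2.1 gives $\inf_\iota\mathbb E\hat\Delta_\iota>0$. Compactness also makes the law of large numbers uniform over $\mathcal K$. The thresholds tend uniformly to zero, so the rejection probability tends to one. ∎

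**Proof of Corollary 6.1.** The planners $x$ and $I_{a,0}$, for $0<a<\alpha$, belong to $\mathcal V^*$ and have the same ranking at every horizon. Letting $a\uparrow\alpha$, or using $x$ when $\alpha=0$, gives $c_n(\mathcal C)\le c^*$.

Now let $a,b\ge0$ and $0<a+b\le\alpha$. As functions of $R$, $e^{-(a+b)X}$ is non-decreasing and $e^{-bR}$ is non-increasing. Chebyshev's association inequality and Jensen's inequality give
$$\mathbb Ee^{-aX-b(R+X)}\le\mathbb Ee^{-(a+b)X}\,\mathbb Ee^{-bR}\le e^{-(a+b)c^*}\,\mathbb Ee^{-bR}.$$
Also $\mathbb EX\ge c^*$, and so $\mathbb Ee^{aX}\ge e^{ac^*}$ for $a>0$. Hence $c_0(\mathcal I\cup\mathcal J)\ge c^*$. By Theorem 3.1 and Proposition 2.1,
$$\liminf_nc_n(\mathcal C)\ge\lim_nc_n(\mathcal U)\ge c^*.\qquad∎$$
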